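# Drift estimation for diffusions from noisy data: the price of limited independence between noise and path

Claude

*Autonomous unpublished manuscript*

**Abstract.** A stationary ergodic diffusion, with drift and diffusion coefficient of Hölder regularity $\alpha\ge1$, is observed with step $\delta$ up to time $T$, with i.i.d. additive errors. We do not assume that the errors are independent of the path, but only that their joint moments up to order $q$ are unchanged by conditioning on it. Let $r=\lfloor q/2\rfloor+1$. For centred errors with all moments finite, those of order less than $r$ being known, we estimate the drift with integrated squared risk of order
$$T^{-2\alpha/(2\alpha+1)}+\delta^{\alpha r/(\alpha+2r+1)}.$$
For Gaussian errors and $T$ at most polynomial in $1/\delta$, this rate is optimal up to a logarithmic factor, even if the diffusion coefficient is known and any $q$ errors are jointly independent of the path. For Gaussian errors, $q\le1$ and an unknown diffusion coefficient, it is optimal up to constants. When $\alpha=1$, the second term runs through $\delta^{1/4},\delta^{1/3},\delta^{3/8},\dots$ and so connects the two remainders $\delta^{1/4}$ and $\delta^{1/2}$ of Schmisser (2011).

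**Running title:** Noisy diffusions under limited independence

**Keywords:** drift; endogenous noise; limited independence; minimax lower bound; noisy data.

## 1 Introduction

Let $(X_t)$ be the stationary solution of the scalar equation
$$dX_t=b(X_t)\,dt+\sigma(X_t)\,dW_t, \tag{1}$$
and suppose that the data are
$$Y_{k\delta}=X_{k\delta}+\varepsilon_k,\qquad k=1,\dots,N, \tag{2}$$
with centred i.i.d. errors. We want to recover $b$ on $A=[0,1]$ when $\delta$ is small and $T=N\delta$ is large.

Without noise and at high frequency, the optimal squared risk for a drift of regularity $\alpha$ is $T^{-2\alpha/(2\alpha+1)}$ (Hoffmann (1999), Comte *et al.* (2007)). For errors independent of $X$, Schmisser (2011) applies penalised least squares to means of $p$ consecutive observations. She obtains this rate, in an empirical norm, plus a remainder. For sub-Gaussian errors, or without adaptation, the remainder is $\delta^{1/2}$, with $p\sim\delta^{-1/2}$. Her general adaptive bound has the remainder $\delta^{1/4}$, with $p\sim\delta^{-3/4}$. Lee *et al.* (2017) prove asymptotic normality of a pre-averaged kernel estimator, and Maillet and Szymanski (2024) give upper bounds for the invariant density under independent Gaussian noise. We know of no lower bound for the drift in model (2) beyond the noise-free one.

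In the proof of the bound $\delta^{1/4}$, the increments of the noise are controlled only through their size. This suggests that the gap between the two remainders measures what independence between noise and path is worth. That independence is doubtful for financial data, and its failure has been studied for volatility estimation (Hansen and Lunde (2006), Kalnina and Linton (2008)).

We keep the errors i.i.d. and weaken only their independence from $X$, asking that it hold for moments of order at most $q$. Put
$$r=\lfloor q/2\rfloor+1,\qquad \gamma=\frac{\alpha r}{\alpha+2r+1}. \tag{3}$$
For $\alpha$-Hölder coefficients, Gaussian errors and polynomially many observations, we show that the best possible remainder is $\delta^\gamma$, up to a logarithmic factor if $q\ge2$. For Lipschitz coefficients this has two consequences.

- If the errors are only known to be centred given the path, the remainder $\delta^{1/4}$ cannot be improved. It is attained with $p\sim\delta^{-3/4}$.
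- No finite order of independence is enough to obtain $\delta^{1/2}$.

Our lower bounds make no claim about the model with full independence, and our estimator is not adaptive.

The main work is the construction of errors that are exactly i.i.d. Gaussian, and exactly $q$-wise independent of the path, but can make one drift look like another.

Section 2 states the assumptions. Section 3 gives the estimator and its risk (Theorem 1). Section 4 contains the lower bounds (Theorems 2 and 3) and their consequences. The theorems are proved in Section 5, and three lemmas in the Appendix.

## 2 Model and assumptions

Fix $\alpha\ge1$ and $L\ge2$, and set $d=\lceil\alpha\rceil-1$. Let $[f]_\alpha$ be the maximum of $\|f^{(j)}\|_\infty$, $1\le j\le d$, and of the Hölder constant of order $\alpha-d$ of $f^{(d)}$. Thus $[f]_1$ is the Lipschitz constant.

**Assumption 1.** $|b(0)|\le L$, $[b]_\alpha\le L$ and $[\sigma]_\alpha\le L$.

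**Assumption 2.** $1/L\le\sigma\le L$, and $xb(x)\le-|x|/L$ for $|x|\ge L$.

Let $\Theta$ be the set of such pairs $(b,\sigma)$. The process $X=(X_t)_{t\le T}$ starts from its invariant density
$$\rho(x)\propto\sigma^{-2}(x)\exp\Big(2\int_0^x b/\sigma^2\Big).$$
Uniformly on $\Theta$, this density is bounded below on $A$, and satisfies $\rho(x)\le Ce^{-c|x|}$ and $[\rho]_\alpha\le C$.

The products $\int_x^\infty\rho(\pm y)dy\int_0^x\rho(\pm y)^{-1}dy$ are also uniformly bounded in $x>0$. By the criterion of Muckenhoupt (1972), this gives a uniform Poincaré inequality, hence a uniform spectral gap. Let $\Delta\le1$, and let $F_k$ be a fixed functional of $(X_{(k-1)\Delta+t})_{0\le t\le3\Delta}$. Then $|\operatorname{Cov}(F_k,F_{k+j})|\le e^{-c(j-3)\Delta}\mathbb EF_1^2$, so that
$$\operatorname{Var}\Big(\frac1n\sum_{k=1}^nF_k\Big)\le\frac{C\,\mathbb EF_1^2}{n\Delta}. \tag{4}$$

**Assumption 3.** The $\varepsilon_k$ are i.i.d. with a centred law $\mu$ that has moments of all orders.

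**Assumption 4 (exogeneity of order $q$).** For every polynomial $Q$ of degree at most $q$,
$$\mathbb E\big(Q(\varepsilon_1,\dots,\varepsilon_N)\mid X\big)=\mathbb E\,Q(\varepsilon_1,\dots,\varepsilon_N).$$

For $q=0$ this is no restriction. For $q=1$ it says that $\mathbb E(\varepsilon_k\mid X)=0$, and for $q=2$ it gives the Gauss–Markov conditions. It holds whenever any $q$ errors are jointly independent of $X$.

Write $\|\cdot\|_A$ for the norm of $L^2(A)$. The minimax risk is
$$\mathcal R_q=\inf_{\tilde b}\ \sup\ \mathbb E\|\tilde b-b\|_A^2.$$
The supremum runs over $(b,\sigma)\in\Theta$ and over all joint laws of $(X,\varepsilon)$ that satisfy Assumptions 3 and 4 for the given $\mu$. The numbers $r$ and $\gamma$ are always those of (3), so that $2r-2\le q\le2r-1$. Constants $c,C$ never depend on $N$, $\delta$, $p$ or the chosen element of the model.

## 3 Estimation

### 3.1 Construction of the estimator

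Choose a group size $p$. Set $\Delta=p\delta$, $h=\sqrt\Delta$, $n=\lfloor N/p\rfloor-2$ and
$$\bar Y_k=\frac1p\sum_{j=1}^pY_{k\Delta+j\delta}=\bar X_k+\bar\varepsilon_k .$$
Let $K$ be a $C^\infty$ probability density supported in $[-1,1]$. Define $\tilde K=\sum_{j<r}c_jK^{(j)}$, where
$$\Big(\sum_{j<r}c_jt^j\Big)\Big(\sum_{j<r}\mathbb E\big[(\bar\varepsilon_0/h)^j\big]\frac{t^j}{j!}\Big)=1+O(t^r). \tag{5}$$
This uses the moments of $\mu$ of order less than $r$. For $q\le3$ we have $\tilde K=K$, and nothing about $\mu$ need be known. Put
$$\hat\rho_\delta(x)=\frac1{nh}\sum_{k=1}^n\tilde K\Big(\frac{\bar Y_{k-1}-x}h\Big),\qquad
\hat f_\delta(x)=\frac1{nh}\sum_{k=1}^n\tilde K\Big(\frac{\bar Y_{k-1}-x}h\Big)\frac{\bar Y_{k+1}-\bar Y_k}{\Delta}.$$

For $i=1,\dots,d+1$, compute the same statistics, with the same $p$, from the subsample of step $i^2\delta$. Their bandwidth is $ih$. Let the weights $\lambda_i$ solve $\sum_i\lambda_ii^j=\mathbf 1_{j=0}$ for $0\le j\le d$, and set
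$$\hat\rho=\sum_i\lambda_i\hat\rho_{i^2\delta},\qquad \hat f=\sum_i\lambda_i\hat f_{i^2\delta}.$$
The estimator $\hat b$ is the projection of $\hat f/\hat\rho$ onto $[-2L,2L]$, with $\hat b=0$ where $\hat\rho\le0$.

The lagged means come from Schmisser (2011). Extrapolation and a finite-order correction of the kernel are used for the invariant density by Maillet and Szymanski (2024).

### 3.2 Risk of the estimator

**Theorem 1.** *Under Assumptions 1–4, there are $C,\Delta_0>0$ such that, for $T\ge1$ and $\sqrt\delta\le\Delta\le\Delta_0$,*
$$\mathbb E\|\hat b-b\|_A^2\le C\Big(\Delta^\alpha+\frac1{T\sqrt\Delta}+\frac{\delta^r}{\Delta^{2r+1}}\Big).$$

For $\alpha=r=1$, the first and last terms are $p\delta$ and $1/(p^3\delta^2)$. These are the two terms balanced in Lemma 1 of Schmisser (2011).

Take $\Delta\asymp\max(T^{-2/(2\alpha+1)},\delta^{r/(\alpha+2r+1)})$, or use the estimator $0$ if this exceeds $\Delta_0$. This gives the following bound.

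**Corollary 1.** *For $T\ge1$ and $\delta\le1$, we have $\mathcal R_q\le C\big(T^{-2\alpha/(2\alpha+1)}+\delta^\gamma\big)$.*

## 4 Lower bounds

Throughout this section $\mu=\mathcal N(0,\tau^2)$, with $\tau>0$ fixed and known.

### 4.1 Exogeneity of any order

**Theorem 2.** *Let $q\ge0$ and $\kappa>1$. There are $c,\delta_0>0$ such that, for $\delta\le\delta_0$ and $\delta^{-1}\le N\le\delta^{-\kappa}$, there exist two laws $\mathbb P_\pm$ of $(X,\varepsilon)$, with coefficients $(b_\pm,1)\in\Theta$, having the following properties.*

1. *Under both laws, the errors are i.i.d. $\mathcal N(0,\tau^2)$.*
2. *Under $\mathbb P_-$, the whole error vector is independent of $X$. Under $\mathbb P_+$, any $q$ errors are jointly independent of $X$.*
3. *Every estimator $\tilde b$ satisfies*
$$\max_\pm\mathbb E_\pm\|\tilde b-b_\pm\|_A^2\ge c\,\delta^\gamma\big(\ln(1/\delta)\big)^{-24\alpha}.$$

The power of the logarithm has not been optimised.

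### 4.2 Exogeneity of order 0 or 1

For $q\le1$, letting $\sigma$ vary removes both the logarithm and the restriction on $N$. Two different diffusions can then produce exactly the same data.

**Theorem 3.** *There are $c,\delta_0>0$ such that, for $\delta\le\delta_0$, there exist $(b_0,\sigma_0),(b_1,\sigma_1)\in\Theta$ with*
$$\|b_0-b_1\|_A^2\ge c\,\delta^{\alpha/(\alpha+3)}$$
*and with the following property. For every $N$, one probability space carries the two stationary diffusions $X^0,X^1$ and two vectors $\varepsilon^0,\varepsilon^1$, each of law $\mathcal N(0,\tau^2I_N)$, such that almost surely*
$$X^0_{k\delta}+\varepsilon^0_k=X^1_{k\delta}+\varepsilon^1_k,\qquad k=1,\dots,N.$$
*Moreover, $\mathcal R_0\ge\mathcal R_1\ge(c/8)\,\delta^{\alpha/(\alpha+3)}$ for every $N$.*

### 4.3 Minimax rates

**Corollary 2.**

*(a) If $q\le1$, $T\ge1$ and $\delta\le\delta_0$, then $\mathcal R_q\asymp T^{-2\alpha/(2\alpha+1)}+\delta^{\alpha/(\alpha+3)}$.*

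*(b) Let $q\ge0$, $\delta=N^{-\beta}$ with $0<\beta<1$, and $N\to\infty$. Put*
$$\beta^*=\frac{2\alpha+4r+2}{(2\alpha+5)r+2\alpha+2}.$$
*If $\beta\ge\beta^*$, then $\mathcal R_q\asymp T^{-2\alpha/(2\alpha+1)}$. If $\beta<\beta^*$, then $\mathcal R_q=\delta^{\gamma+o(1)}$, which is polynomially larger.*

*(c) The bound $\mathcal R_q=O(T^{-2\alpha/(2\alpha+1)}+\delta^{1/2})$ holds for every $\beta\in(0,1)$ if and only if $\alpha\ge(2r+1)/(2r-1)$.*

*Remark 1.* For $\alpha=1$ the exponents are as follows. The group size is the one used when $\beta\le\beta^*$.

| $q$ | remainder | group size $p$ | $\beta^*$ | rate at $\beta^*$ |
|---|---|---|---|---|
| 0, 1 | $\delta^{1/4}$ | $\delta^{-3/4}$ | $8/11$ | $N^{-2/11}$ |
| 2, 3 | $\delta^{1/3}$ | $\delta^{-2/3}$ | $2/3$ | $N^{-2/9}$ |
| 4, 5 | $\delta^{3/8}$ | $\delta^{-5/8}$ | $16/25$ | $N^{-6/25}$ |
| limit $q\to\infty$ | $\delta^{1/2}$ | $\delta^{-1/2}$ | $4/7$ | $N^{-2/7}$ |

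The remainder and group size of the first row are those of Theorem 3 in Schmisser (2011). Those of the last row are the ones in her Theorem 2.

## 5 Proofs

Notation introduced in the proof of a theorem is local to that proof and its lemmas.

### 5.1 Proof of Theorem 1

Since $\rho$ is bounded below and $|b|\le2L$ on $A$,
$$|\hat b-b|\le C\min\big(1,|\hat f-b\rho|+|\hat\rho-\rho|\big)\quad\text{on }A. \tag{6}$$
We treat $\hat f_\delta$. The same arguments apply to the subsamples and, with the increment omitted, to $\hat\rho_\delta$. For $\Delta_0$ small, $n\Delta\asymp T$. Set
$$\eta=\frac{\sqrt\delta}{\Delta}\le1,\quad e_k=\frac{\bar\varepsilon_k}h,\quad z_k=\frac{\bar X_{k-1}-x}h,\quad \xi_k=\frac{\bar X_{k+1}-\bar X_k}h,\quad g(z)=\frac1{1+z^2}.$$
Then
$$\hat f_\delta(x)=\frac1{nh^2}\sum_k\tilde K(z_k+e_{k-1})(\xi_k+e_{k+1}-e_k).$$
Every moment of $e_k/\eta$ is bounded by Rosenthal's inequality, so $|c_j|\le C\eta^j$. Every moment of $\xi_k$ is bounded by the Burkholder–Davis–Gundy inequality.

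**Expansion in the noise.** Let $P_j(e)=\sum_{i\le j}c_ie^{j-i}/(j-i)!$. By (5), $P_0=1$ and $\mathbb EP_j(e_0)=0$ for $1\le j<r$. Taylor's formula and the inequality $g(z+e)\le2g(z)(1+e^2)$ give
$$\Big|\tilde K(z+e)-\sum_{j<r}K^{(j)}(z)P_j(e)\Big|\le C(\eta+|e|)^r(1+e^2)g(z).$$
Multiply by $\xi_k+e_{k+1}-e_k$, and move the term containing $P_{r-1}(e_{k-1})(e_{k+1}-e_k)$ into the remainder. This writes $\hat f_\delta$ as the sum of three parts.

1. The noise-free statistic $f^\circ_\delta=(nh^2)^{-1}\sum_kK(z_k)\xi_k$.
2. Finitely many sums $(nh^2)^{-1}\sum_k\psi_kQ_k$. Here $\psi_k$ is a function of $X$ with $|\psi_k|\le Cg(z_k)(1+|\xi_k|)$, and $Q_k$ is a centred polynomial of degree at most $r-1$ in $(e_{k-1},e_k,e_{k+1})$ with $\mathbb EQ_k^2\le C$.
3. A remainder with $|R(x)|\le\eta^r(nh^2)^{-1}\sum_kg(z_k)V_k$. The $V_k$ do not depend on $x$, and $\mathbb EV_k^2\le C$ by Hölder's inequality.

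In the second part, $Q_kQ_{k'}$ has degree at most $2r-2\le q$. Hence $\mathbb E(Q_kQ_{k'}\mid X)=\mathbb E(Q_kQ_{k'})$, which vanishes for $|k-k'|\ge3$. Since $\int g(z_k)dx=\pi h$, each of these sums has expected squared norm at most $C/(nh^3)\le C/(Th)$.

For the third part, let $G(x)=(nh)^{-1}\sum_kg(z_k)$. Conditioning on $X_0$,
$$\mathbb EG(x)\le\frac Ch\int g\Big(\frac{y-x}h\Big)(1+y^2)\rho(y)\,dy\le C_1 .$$
By (4) and Chebyshev's inequality, $\int_A\mathbb P(G(x)>C_1+1)\,dx\le C/(Th)$. By the Cauchy–Schwarz inequality,
$$R(x)^2\le\frac{\eta^{2r}}{h^2}\,G(x)\,\frac1{nh}\sum_kg(z_k)V_k^2 .$$
Therefore
$$\mathbb E\int_A\min(1,R^2)\le C\Big(\frac{\eta^{2r}}{h^2}+\frac1{Th}\Big),\qquad\text{where }\ \frac{\eta^{2r}}{h^2}=\frac{\delta^r}{\Delta^{2r+1}}.$$

**The noise-free statistic.** Write $\xi_k/h=I_k+Z_k$, where
$$I_k=\frac1{p\Delta}\sum_{j=1}^p\int_{k\Delta+j\delta}^{(k+1)\Delta+j\delta}b(X_s)\,ds$$
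and $Z_k$ is the same expression with $\sigma(X_s)dW_s$ in place of $b(X_s)ds$. Given the path up to time $k\Delta$, the variable $Z_k$ is centred, with variance at most $L^2/\Delta$. So the variables $K(z_k)Z_k$ are centred, and uncorrelated at lags two and more. Applying (4) to $K(z_k)I_k$, we obtain
$$\int_A\operatorname{Var}f_\delta^\circ(x)\,dx\le\frac C{Th}.$$
The bias is described by the following lemma, proved in the Appendix.

**Lemma 1.** *There are numbers $a_j$, depending on $(x,p,b,\sigma)$ but not on $h$, such that for small $h$*
$$\Big|h^{-1}\mathbb E[K(z_1)I_1]-b(x)\rho(x)-\sum_{j=1}^da_jh^j\Big|\le Ch^\alpha,\qquad x\in A.$$
*The same holds for $h^{-1}\mathbb EK(z_1)$, with leading term $\rho(x)$.*

Subsampling replaces $h$ by $ih$ and leaves $p$ unchanged. The weights $\lambda_i$ therefore cancel the terms $a_jh^j$, and the squared bias is at most $C\Delta^\alpha$. Inequality (6) completes the proof. $\square$

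### 5.2 Proof of Theorem 2

The two drifts differ by the sign of a fast oscillation. We cut the path at times when it is away from this oscillation, and reveal each piece up to one real parameter. We then couple that parameter with the errors so as to reverse the apparent sign.

Throughout, $\delta$ is small enough. Set
$$\ell=\lceil\ln^2(1/\delta)\rceil,\quad w=\delta^{r/(2\alpha+4r+2)},\quad v=w/\ell^2,\quad h=w/\ell^6,\quad\eta=\ell w^{\alpha+1}.$$
Note that $e^{-c\ell}$ is smaller than any fixed power of $\delta$.

**Step 1: the drifts.** Call $f$ a Gevrey function if $\|f^{(j)}\|_\infty\le C^{j+1}j!^2$ for all $j$. This class contains bump functions. Fix two nonzero, nonnegative, 1-periodic Gevrey functions $\chi_0,\psi_0$ with disjoint supports, $\chi_0$ vanishing near the integers. Fix also a Gevrey function $\omega_0$ with $\mathbf 1_{[-1,1]}\le\omega_0\le\mathbf 1_{[-2,2]}$. Put
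$$\chi(x)=\chi_0(x/w)\mathbf 1_{[0,w\lfloor1/w\rfloor]}(x),\qquad\psi(x)=\psi_0(x/w),$$
$$b_\pm(x)=-x\pm a\chi(x)\sin(x/h),\qquad a=c_0h^\alpha .$$
The $j$-th derivative of the perturbation is $O(c_0h^{\alpha-j})$, so $(b_\pm,1)\in\Theta$ for a small constant $c_0$. Since $h/w\to0$,
$$\|b_+-b_-\|_A^2\ge ch^{2\alpha}=c\,\delta^\gamma\ell^{-12\alpha}. \tag{7}$$

Let $\mathbb W$ be Wiener measure on $C[0,T]$ with Lebesgue initial measure. By the formulas of Girsanov and Itô, the stationary path laws have the $\mathbb W$-densities
$$\sqrt{\rho_\pm(X_0)\rho_\pm(X_T)}\,\exp\Big(-\int_0^TV_\pm(X_t)\,dt\Big),\qquad V_\pm=\tfrac12(b_\pm^2+b_\pm'). \tag{8}$$

**Step 2: cutting the path.** Given $X$, mark each grid point $t\in w^2\mathbb Z\cap[0,T]$ independently, with probability $1-e^{-\psi(X_t)}$. Let $s_1<\dots<s_{I+1}$ be the marked points. We call the intervals $(s_i,s_{i+1})$ blocks. Define
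$$e_i(t)=\min\Big(1,\frac{\operatorname{dist}(t,(s_i,s_{i+1})^c)}{v^2}\Big),\qquad\zeta_i=\frac{v^2}2\int e_i'(t)\,dX_t,\qquad\tilde X=X-\sum_i\zeta_ie_i .$$
Let $S$ consist of the marks and $\tilde X$. The paths $X$ and $\tilde X$ agree outside the blocks.

The functions $e_i'$ are orthogonal, with squared norm $2/v^2$. So, for a fixed set of marks, under $\mathbb W$ the $\zeta_i$ are i.i.d. $\mathcal N(0,v^2/2)$ and independent of $\tilde X$. By (8), the law of $(S,\zeta_1,\dots,\zeta_I)$ is
$$c_\pm(S)\,\nu(dS)\prod_iF_{i,\pm}(\zeta_i)\,d\zeta_i . \tag{9}$$
Here $\nu$ does not depend on the sign, $c_\pm(S)$ is expression (8) with the blocks removed from the integral, and
$$\ln F_{i,\pm}(\zeta)=-\frac{\zeta^2}{v^2}-\sum_{t\in w^2\mathbb Z\cap(s_i,s_{i+1})}\psi(\tilde X_t+\zeta)-\int_{s_i}^{s_{i+1}}V_\pm\big(\tilde X_t+\zeta e_i(t)\big)dt. \tag{10}$$

Call $S$ *good* if:

- $\sup|\tilde X|\le2\ell$;
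- $|\tilde X_t-\tilde X_{s_i}|\le2\ell v$ whenever $|t-s_i|\le v^2$;
- the marks cut $[0,T]$ into intervals of length at most $\ell w^2$.

For good $S$, we have $c_+(S)/c_-(S)=1+O(a+\eta)$. Indeed, $\rho_+/\rho_-=1+O(a)$, $|V_+-V_-|\le Ca/h$, and $\ell w^2a/h\le C\eta$.

Let $\mathcal G$ be the event that $S$ is good and $|\zeta_i|\le\ell v$ for all $i$. We claim that its probability tends to one under either drift.

First, $X_t=e^{-t}X_0+\int_0^te^{s-t}dW_s+O(1)$ and $T\le\delta^{-\kappa}$. Gaussian tail bounds show that, with probability tending to one, $\sup|X|\le\ell$ and $X$ oscillates by at most $\ell v$ on every interval of length $v^2$. This gives the bounds on $\zeta_i$ and $\tilde X$.

Next, when $|X_t|\le\ell$, the variable $(X_{t+w^2}-X_t)/w$ is a standard normal variable plus a term of conditional $L^1$ norm $O(\ell w)$. The next grid point is then marked with conditional probability at least $c$. A run of $\ell$ unmarked points together with $\sup|X|\le\ell$ thus has probability at most $CN(1-c)^{\ell-1}\to0$. This proves the claim.

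**Step 3: a coupling on one block.** Fix a good $S$ and a block, and drop the index $i$. Let $\mathcal K$ be the set of $k$ for which $k\delta$ lies in the block. Then
$$|\mathcal K|\le P:=2\ell w^2/\delta,\qquad 1\le P\le1/\delta .$$
Let $\mathbf e=(e(k\delta))_{k\in\mathcal K}$, whose entries lie in $[0,1]$, and let $\Gamma$ be the $\mathcal N(0,\tau^2I)$ density on $\mathbb R^{\mathcal K}$. Put
$$\omega(\zeta)=\omega_0\Big(\frac{\zeta}{\ell v}\Big),\qquad g=\omega\,(F_--F_+),\qquad F=F_+\mathbf 1_{[-3\ell v,3\ell v]}.$$
Fix an integer $M\ge r$, independent of $\delta$, such that $w^M\le\delta^{\kappa+r+1}$.

The next two lemmas are proved in the Appendix. The first expresses that $g$ oscillates at scale $h$.

**Lemma 2.** *We have $F\le2F_-$. There are smooth compactly supported functions $B_0,\dots,B_M$ such that*
$$B_j'=B_{j-1}\ \ (j\ge1),\qquad\int B_j=0,\qquad|B_j|\le C\eta(\ell h)^jF,\qquad\|B_0-g\|_1\le Ce^{-\ell}\|F\|_1 .$$

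Let $\partial=\sum_k\mathbf e_k\partial_k$. Then $\partial^M$ is the sum, over all words $(k_1,\dots,k_M)$ with letters in $\mathcal K$, of the operators $\prod_m\mathbf e_{k_m}\partial_{k_m}$. Cut each word at the first position where $r$ distinct letters have appeared. This gives
$$\partial^M=\sum_{j=r}^M\partial^{M-j}D_j+D'. \tag{11}$$
Here $D_j$ is the sum over words of length $j$ that have exactly $r$ distinct letters and whose last letter is new. The operator $D'$ is the sum over words of length $M$ with fewer than $r$ distinct letters. In particular, $\|D'\Gamma\|_1\le CP^{r-1}$.

**Lemma 3.** *For $r\le j\le M$ there is a function $u_j$ on $\mathbb R^{\mathcal K}$ such that*
$$|u_j|\le C\ell^{j+r}P^{r/2},\qquad\|u_j\Gamma-D_j\Gamma\|_1\le e^{-\ell},$$
*and such that, under $\Gamma$, its conditional expectation given any set of fewer than $r$ coordinates is zero.*

Define
$$J(\zeta,y)=\sum_{j=r}^MB_j(\zeta)\,u_j(y)\,\Gamma(y).$$
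This function integrates to zero in $\zeta$, and also in $y$. By the two lemmas, $|J|\le C\eta(\ell^3h\sqrt P)^rF_+\Gamma$. Our choice of scales gives
$$\eta(\ell^3h\sqrt P)^r=2^{r/2}\ell^{1-5r/2}\,w^{\alpha+2r+1}\delta^{-r/2}=2^{r/2}\ell^{1-5r/2}\to0 .$$
Hence $F_+\Gamma+J$ and $F_+\Gamma-J$ are nonnegative, and both have the same two marginals as $F_+\Gamma$.

We now compute the effect of $J$ on the law of $\zeta\mathbf e+y$. Write
$$(B\star H)(z)=\int B(\zeta)H(z-\zeta\mathbf e)\,d\zeta .$$
Then $\|B\star H\|_1\le\|B\|_1\|H\|_1$, and integration by parts gives $B'\star H=B\star\partial H$. By (11),
$$B_0\star\Gamma=B_M\star\partial^M\Gamma=\sum_{j=r}^MB_j\star D_j\Gamma+B_M\star D'\Gamma .$$
Let $f_+=F_+\star\Gamma+\sum_jB_j\star(u_j\Gamma)$. This is the image of $F_+\Gamma+J$ under $(\zeta,y)\mapsto\zeta\mathbf e+y$. We obtain
$$\|f_+-(F_++g)\star\Gamma\|_1\le C\big(e^{-\ell}+w^MP^{r-1}\big)\|F\|_1\le\delta^{\kappa+1}\|F_-\|_1 .$$
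Let $f_-=F_-\star\Gamma$. Both $F_++g$ and $F_-$ are at least $\omega F_-$. Therefore
$$\int\min(f_+,f_-)\ge\int_{-\ell v}^{\ell v}F_--\delta^{\kappa+1}\|F_-\|_1 . \tag{12}$$

**Step 4: the two laws.** Under $\mathbb P_-$, take the drift $b_-$ and Gaussian errors independent of the path and the marks.

Under $\mathbb P_+$, draw $S$ from its law for $b_+$, and draw one independent uniform sign $\varsigma$. If $S$ is good, draw the pairs $(\zeta_i,(\varepsilon_k)_{k\in\mathcal K_i})$ independently, with densities
$$\frac{F_{i,+}\Gamma+\varsigma J_i}{\|F_{i,+}\|_1}.$$
If $S$ is not good, do the same with $J_i=0$. Errors outside the blocks are independent Gaussian variables. All the constructions are explicit, and measurable in $S$.

Since $\int J_i\,dy=0$, the path has the stationary law for $b_+$, and $\varsigma$ is independent of $(S,\zeta)$. Since $\int J_i\,d\zeta=0$, the errors are exactly i.i.d. $\mathcal N(0,\tau^2)$.

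Given $(S,\zeta)$, the density of the errors with respect to their product law is
$$\frac12\sum_{\varsigma=\pm1}\prod_i\Big(1+\frac{\varsigma J_i}{F_{i,+}\Gamma}\Big)=\sum_{|E|\text{ even}}\ \prod_{i\in E}\frac{J_i}{F_{i,+}\Gamma},$$
where $E$ ranges over sets of blocks. Integrate out all but at most $2r-1$ coordinates. A nonempty $E$ contains at least two blocks, and one of them retains fewer than $r$ coordinates. Its term vanishes by Lemma 3. Thus any $2r-1\ge q$ errors are jointly independent of $X$. This proves properties 1 and 2.

**Step 5: conclusion.** The data are a function of $S$, of the vectors $\zeta_i\mathbf e_i+(\varepsilon_k)_{k\in\mathcal K_i}$, and of the errors outside the blocks. The last of these are independent of the rest and have the same law in both models.

On good $S$, the other variables have density $c_+\prod_if_{i,+}$ under $\mathbb P_+(\cdot\mid\varsigma=1)$, and density $c_-\prod_if_{i,-}$ under $\mathbb P_-$. We use (9), (12), the bound $I\le N$, and the inequality
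$$\prod_{i\le I}(x_i-t)_+\ge\prod_{i\le I}x_i-It,\qquad x_i\in[0,1],\ t\ge0.$$
They show that the integral of the minimum of the two densities is at least
$$(1-o(1))\big(\mathbb P_-(\mathcal G)-N\delta^{\kappa+1}\big)=1-o(1).$$
Since $\mathbb P_+(\varsigma=1)=1/2$, every estimator satisfies
$$\mathbb E_+\|\tilde b-b_+\|_A^2+\mathbb E_-\|\tilde b-b_-\|_A^2\ge\big(\tfrac14-o(1)\big)\|b_+-b_-\|_A^2 .$$
Together with (7), this proves property 3. $\square$

### 5.3 Proof of Theorem 3

**The coefficients.** Let $X^0$ be the stationary solution for $b_0(x)=-x$ and $\sigma_0=1$. Put
$$h=\delta^{1/(2\alpha+6)},\qquad a=c_0h^{\alpha+2},\qquad f(z)=ae^{-z^2/2}\sin(z/h),\qquad\Phi(z)=z+f(z).$$
For small $\delta$, the map $\Phi$ is a diffeomorphism. By Itô's formula, $X^1=\Phi(X^0)$ is a stationary diffusion whose coefficients satisfy, at $x=\Phi(z)$,
$$\sigma_1(x)-1=f'(z),\qquad b_1(x)-b_0(x)=f(z)-zf'(z)+\tfrac12f''(z).$$
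Since $(\Phi^{-1})^{(j)}=O(h^{1-j})$ for $j\ge1$, the $j$-th derivatives of both differences are $O(c_0h^{\alpha-j})$. Hence $(b_1,\sigma_1)\in\Theta$ for small $c_0$. The term $f''/2$ dominates, so
$$\|b_1-b_0\|_A^2\ge ch^{2\alpha}=c\,\delta^{\alpha/(\alpha+3)}.$$

**The errors.** Let $Z=(X^0_{k\delta})_{k\le N}$. We must write the vector $f(Z)=(f(Z_k))_k$ as the difference of two $\mathcal N(0,\tau^2I_N)$ vectors.

We split a stochastic integral with bounded integrand into two Gaussian ones, as in Hajek (1985) and Song (2026, Lemma 2.4). The Lipschitz bound in the latter result is too weak here. We therefore reveal $Z$ as in the stochastic localisation of Eldan (2013), so that its low frequencies are resolved while the oscillation of $f$ is still averaged out.

The covariance of $Z$ is $\Sigma=(\frac12e^{-\delta|j-k|})_{j,k}$. It satisfies $\|\Sigma\|_{\rm op}\le C/\delta$ and
$$x^*\Sigma^{-1}x=2x_1^2+\frac{2\sum_k(x_{k+1}-e^{-\delta}x_k)^2}{1-e^{-2\delta}}\le C\Big(x_1^2+\frac1\delta\sum_k(x_{k+1}-x_k)^2+\delta|x|^2\Big).$$
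For $s\ge0$, let $\Sigma_s=(\Sigma^{-1}+sI)^{-1}$ and $y=\sqrt{\delta/(s+\delta)}\in(0,1]$. Then
$$\|\Sigma_s\|_{\rm op}\le Cy^2/\delta,\qquad(\Sigma_s)_{kk}\ge cy\,\mathbf 1_{y\ge\delta}. \tag{13}$$
For the second bound, take $x_j=(1-|j-k|/m)_+$ with $m=\lceil y/\delta\rceil$. Then $x^*\Sigma_s^{-1}x\le C/y$, while $1=x_k^2\le(\Sigma_s)_{kk}\,x^*\Sigma_s^{-1}x$.

Let $\phi_t$ be the $\mathcal N(0,t)$ density. We have $f(z)=a\,\mathbb E\sin((h^{-1}+G)z)$ with $G$ standard normal. Splitting according to whether $|G|\le1/(2h)$ gives, for $t\le1$,
$$\|f'*\phi_t\|_\infty\le a\,\mathbb E\big[|h^{-1}+G|\,e^{-t(h^{-1}+G)^2/2}\big]\le C\frac ah\,e^{-t/(16h^2)}. \tag{14}$$

Since $\int_s^\infty\Sigma_u^2du=\Sigma_s$, we may realise $Z$ as the limit of $Z(s)=\int_0^s\Sigma_u\,dB_u$, where $B$ is an $N$-dimensional Brownian motion. The conditional expectation of $f(Z_k)$ at time $s$ is $(f*\phi_{(\Sigma_s)_{kk}})(Z_k(s))$. It starts from zero because $f$ is odd. Itô's formula gives
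$$f(Z)=\int_0^\infty H_s\,dB_s,\qquad H_s=\operatorname{diag}\Big((f'*\phi_{(\Sigma_s)_{kk}})(Z_k(s))\Big)\,\Sigma_s .$$
By (13) and (14), $\|H_s\|_{\rm op}$ is bounded by the deterministic function
$$\lambda_s=C\frac{ay^2}{h\delta}\exp\big(-cy\mathbf 1_{y\ge\delta}/h^2\big).$$
Using $|ds|=2\delta y^{-3}dy$,
$$\int_0^\infty\lambda_s^2\,ds\le\frac{Ca^2}{h^2\delta}(h^4+\delta^2)\le Cc_0^2,$$
uniformly in $N$. Choose $c_0$ so that this is at most $4\tau^2$. Then multiply $\lambda_s$ by a constant so that the integral equals $4\tau^2$.

With an independent Brownian motion $B'$, define, for $i=0,1$,
$$\varepsilon^i=\frac{(-1)^i}2\int_0^\infty H_s\,dB_s+\frac12\int_0^\infty(\lambda_s^2I-H_sH_s^*)^{1/2}dB_s'.$$
Each is the terminal value of a continuous martingale with deterministic bracket $\frac14\int_0^s\lambda_u^2du\,I$. Each therefore has law $\mathcal N(0,\tau^2I_N)$. Moreover $\varepsilon^0-\varepsilon^1=f(Z)$. Drawing the rest of the path $X^0$ from its conditional law given $Z$ completes the construction.

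**The risk.** Multiply both error vectors by one independent uniform sign. Their laws are unchanged, and they become centred given the path. Both models now satisfy Assumption 4 with $q=1$, and they produce the same data with probability at least $1/2$. The sum of the two risks of any estimator is thus at least $\|b_0-b_1\|_A^2/4$. $\square$

### 5.4 Proof of Corollary 2

We recall the classical argument for $\mathcal R_q\ge cT^{-2\alpha/(2\alpha+1)}$. Take $\sigma=1$ and errors independent of $X$, so that the data are a randomisation of the path. With $m=\lceil T^{1/(2\alpha+1)}\rceil$, consider the drifts
$$-x+c_0m^{-\alpha}\sum_{j=0}^{m-1}\theta_jK\big(4(mx-j)-2\big),\qquad\theta\in\{0,1\}^m .$$
By Girsanov's formula, path laws that differ in one $\theta_j$ have Kullback divergence at most $Cc_0$. For small $c_0$, Assouad's lemma (Tsybakov (2009), Theorem 2.12) gives the lower bound $cm^{-2\alpha}$.

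Part (a) now follows from Corollary 1 and Theorem 3. For (b), use Corollary 1 and Theorem 2 with $\kappa=1/\beta$, and note that $\beta\ge\beta^*$ is equivalent to $\beta\gamma\ge2\alpha(1-\beta)/(2\alpha+1)$. For (c), note that $\gamma\ge1/2$ is equivalent to $\alpha\ge(2r+1)/(2r-1)$. If this fails, any $\beta<\beta^*$ violates the bound. $\square$

## A Additional proofs

### A.1 Proof of Lemma 1

Fix $x\in A$ and $p$. Let $U$ solve
$$dU_t=hb(x+hU_t)\,dt+\sigma(x+hU_t)\,dW_t,\qquad U_0=u,$$
and let $\bar U=p^{-1}\sum_{j=1}^pU_{j/p}$. By scaling,
$$h^{-1}\mathbb E[K(z_1)I_1]=\int_{\mathbb R}\mathbb E\Big[\rho(x+hu)\,K(\bar U)\int b(x+hU_t)\,m_p(dt)\Big]du, \tag{15}$$
where $m_p$ is a probability measure on $[1,3]$ that depends only on $p$.

Call a family of adapted processes *expandable* if it has the form $\sum_{j\le d}h^jV^{(j)}_t+h^\alpha R_t$, where the $V^{(j)}$ do not depend on $h$, and every moment of $V^{(j)}_t$ and $R_t$ is bounded by a polynomial in $|u|$. These bounds must be uniform in $t\le3$, in small $h$, and in $x$, $p$ and $(b,\sigma)$.

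This property is preserved by sums, products, time integrals and stochastic integrals. By Taylor's formula, it is also preserved by $V\mapsto f(x+hV)$ for $f=b,\sigma,\rho$. Hence the Picard iterates of the equation for $U$, started from the constant $u$, are expandable.

The coefficients of that equation are $Lh$-Lipschitz. So the $(d+1)$-th iterate differs from $U$ by $O(h^{d+1}(1+|u|))$ in every $L^m$. Since $d+1\ge\alpha$, the process $U$ is expandable, with $U^{(0)}=u+\sigma(x)W$. Expanding $K$ at $\bar U^{(0)}$ shows that the expression in brackets in (15) has an expansion of the same kind.

It remains to integrate in $u$. The coefficients and the remainder of this expansion vanish unless $|\bar U|\le1$ or $|\bar U^{(0)}|\le1$. By Gronwall's lemma,
$$\sup_{t\le3}|U_t-u|\le C\Big(1+h^2|u|+\sup_{t\le3}\Big|\int_0^t\sigma(x+hU_s)\,dW_s\Big|\Big).$$
Since $\sigma$ is bounded, both events have probability at most $Ce^{-cu^2}$ for small $h$. By the Cauchy–Schwarz inequality, the expansion can be integrated term by term, with remainder $O(h^\alpha)$. Its leading term is
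$$b(x)\rho(x)\int\mathbb EK(\bar U^{(0)})\,du=b(x)\rho(x).$$
Omitting the integral against $m_p$ in (15) proves the second statement. $\square$

### A.2 Proof of Lemma 2

**Separating the fast variable.** Let $\theta_+=0$ and $\theta_-=\pi$. Then $V_\pm(x)=\frac12(x^2-1)+\Psi(x,x/h+\theta_\pm)$, where
$$\Psi(x,\theta)=\frac{a^2}2\chi(x)^2\sin^2\theta+a\Big(\frac{\chi'(x)}2-x\chi(x)\Big)\sin\theta+\frac a{2h}\chi(x)\cos\theta .$$
At a mark, the path lies almost surely in the support of $\psi$, hence at distance at least $cw$ from the support of $\chi$.

Let $|\zeta|\le3\ell v$. On the two intervals of the block where $e<1$, the path $\tilde X+\zeta e$ stays within $5\ell v=5w/\ell$ of its value at the adjacent mark. So $\Psi$ contributes nothing there, and (10) becomes
$$F_\pm(\zeta)=\exp\big(R(\zeta)-\Phi(\zeta,\zeta/h+\theta_\pm)\big),\qquad\Phi(\zeta,\theta)=\int_{\{e=1\}}\Psi\big(\tilde X_t+\zeta,\tilde X_t/h+\theta\big)dt.$$
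Here $R$ is the right side of (10) with $\frac12(x^2-1)$ in place of $V_\pm(x)$.

**Derivatives in the slow variable.** Set $\lambda=\ell^3h=v/\ell$. For a smooth function $f$, define pointwise
$$\mathcal M(f)=\sum_{j\ge0}\frac{\lambda^j|f^{(j)}|}{j!^2},\qquad\mathcal M'(f)=\mathcal M(f)-|f| .$$
Leibniz's rule gives $\mathcal M(f_1f_2)\le\mathcal M(f_1)\mathcal M(f_2)$. Expanding $e^{f-f(\zeta)}$ in its power series at each point $\zeta$, we deduce that $\mathcal M(e^f)\le e^{f+\mathcal M'(f)}$.

The Gevrey bounds give $\mathcal M(\omega)\le C$ and $\mathcal M(\Psi(\cdot,\theta))\le Ca/h$. The block has length at most $\ell w^2$, so $\mathcal M(\Phi(\cdot,\theta))\le C\eta$.

On $|\zeta|\le3\ell v$, the three terms of $R$ contribute at most $C$, $C\ell\lambda/w$ and $C\ell^2w^2\lambda$ to $\mathcal M'(R)$. Thus $\mathcal M'(R)\le C$. It follows that $F\le2F_-$, and that
$$F_+(\zeta')\le CF_+(\zeta)\quad\text{if }|\zeta-\zeta'|\le\lambda\text{ and }|\zeta|,|\zeta'|\le3\ell v. \tag{16}$$

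We have $g(\zeta)=H(\zeta,\zeta/h)$, where
$$H(\zeta,\theta)=\omega(\zeta)e^{R(\zeta)}\big(e^{-\Phi(\zeta,\theta+\pi)}-e^{-\Phi(\zeta,\theta)}\big).$$
This function is supported in $|\zeta|\le2\ell v$ and satisfies
$$H(\zeta,\theta+\pi)=-H(\zeta,\theta),\qquad|H|\le C\eta F,\qquad|\partial_\zeta^\ell H|\le C\lambda^{-\ell}\ell!^2F. \tag{17}$$

**The primitives.** Let $\mathcal Af(\zeta)=\mathbb Ef(\zeta+\pi h\Xi)$, where $\Xi$ is binomial with parameters $(\ell,1/2)$. By (17),
$$\mathcal Ag(\zeta)=2^{-\ell}\sum_{j=0}^{\ell}(-1)^j\binom\ell jH(\zeta+j\pi h,\zeta/h).$$
This is a finite difference of order $\ell$ in the first argument only. By (16) and (17),
$$|\mathcal Ag|\le C\Big(\frac{\pi h\ell^2}{2\lambda}\Big)^\ell F\le Ce^{-\ell}F.$$

Let $\mathcal Bf(\zeta)=-\mathbb E\int_\zeta^{\zeta+\pi h\Xi}f$. This operator commutes with $\mathcal A$, and $(\mathcal Bf)'=(1-\mathcal A)f$. Define
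$$B_j=\mathcal B^j(1-\mathcal A)^{M+1-j}g,\qquad0\le j\le M .$$
Then $B_j'=B_{j-1}$. Each $B_j$ contains a factor $1-\mathcal A$, so its integral is zero.

The value $B_j(\zeta)$ involves only values of $g$ within distance $(M+1)\pi\ell h\le\lambda$ of $\zeta$, and each factor $\mathcal B$ contributes at most $\pi\ell h$. So (16) and (17) give $|B_j|\le C\eta(\ell h)^jF$. Finally, $\mathcal A$ is a contraction of $L^1$, whence
$$\|B_0-g\|_1\le2^{M+1}\|\mathcal Ag\|_1\le Ce^{-\ell}\|F\|_1 .\qquad\square$$

### A.3 Proof of Lemma 3

Let $\phi$ be the $\mathcal N(0,\tau^2)$ density, and let $\bar\phi(y)=\phi(y)\omega_0(y/\ell)$. The function $D_j\Gamma/\Gamma$ is a sum of at most $CP^r$ products. Each product has $r$ factors $\mathbf e_k^{m_k}\phi^{(m_k)}(y_k)/\phi(y_k)$, with distinct indices $k$, with $m_k\ge1$, and with $\sum m_k=j$.

Let $u$ be the function obtained by replacing each $\phi^{(m_k)}$ by $\bar\phi^{(m_k)}$. Then
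$$\|u\Gamma-D_j\Gamma\|_1\le CP^re^{-c\ell^2}.$$
Moreover $u=\sum_{|E|=r}u_E$, where $u_E$ depends only on the coordinates in $E$, is centred in each of them, and is bounded by $C\ell^j$.

Fix the values of fewer than $r$ coordinates, and let $\mathbb E'$ denote expectation under $\Gamma$ over the other, free, coordinates. Then $\mathbb E'u=0$.

In the expansion of $\mathbb E'u^{2\ell}$, a product vanishes unless each free coordinate in it occurs at least twice. A nonzero product therefore involves at most $r\ell$ free coordinates. There are at most $P^{r\ell}(r\ell+r)^{2r\ell}$ such products. Hence
$$(\mathbb E'u^{2\ell})^{1/(2\ell)}\le t:=C\ell^{j+r}P^{r/2},$$
uniformly in the fixed coordinates and their values.

Put $\bar u=u\mathbf 1_{|u|\le3t}$. Then
$$|\mathbb E'\bar u|\le\mathbb E'|u-\bar u|\le3^{1-2\ell}t.$$
Define $u_j$ by subtracting from $\bar u$ all its Hoeffding components of order less than $r$. The required conditional expectations then vanish exactly.

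There are at most $CP^{r-1}$ such components, and each is an alternating sum of at most $2^r$ conditional expectations of the form $\mathbb E'\bar u$. Thus
$$\|u_j-\bar u\|_\infty\le CP^{r-1}3^{-2\ell}t.$$
Since $P$ and $t$ are bounded by powers of $1/\delta$, both bounds of the lemma follow. $\square$
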